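# Sparse OFDM Channel Estimation with a Slow ADC: The Gaussian Sample Rate for Arbitrary Delays and Random Tap Phases

Claude

*Autonomous unpublished manuscript*

***Abstract*—An OFDM link can resolve $N$ channel delays from $M=N/L$ equally spaced samples when its DAC runs $L$ times faster than its ADC. Meng et al. showed that order $S^2\log(N/S)$ samples suffice for $S$ taps, and left open whether the rate of a Gaussian sensing matrix can be reached. We reach that rate for every prescribed set of on-grid delays, provided that the tap phases are independent and uniform and that all subcarriers carry independent Gaussian or uniform-phase pilots. If $M\ge(1+\varepsilon)S\ln L+C_\varepsilon S$, then $\ell_1$ minimization recovers the noiseless channel exactly, with probability tending to one as $M\to\infty$ with $\ln N=M^{o(1)}$. At a fixed speed ratio, the number of taps can therefore be proportional to the number of samples. With noise, the mean absolute error across subcarriers is at most a constant times the noise level. For large fixed $L$, $\ell_1$ minimization fails on every delay set when $M\le(1-\varepsilon)S\ln L$, so the leading constant is sharp. The guarantee covers delay sets on which the restricted isometry property fails and on which independent pilots from a finite constellation do not work.**

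## I. Introduction

An orthogonal frequency division multiplexing (OFDM) receiver has to estimate a multipath channel before it can equalize. Finer delay resolution normally calls for a faster analog-to-digital converter (ADC). Meng, Yin, Li, Nguyen, and Han [1] proposed to speed up only the digital-to-analog converter (DAC), send pilots with random phases, and recover the sparse channel by compressive sensing (CS). They proved the restricted isometry property (RIP) with order $S^2\log(N/S)$ samples. In their simulations, however, the system matched an i.i.d. Gaussian matrix, and they raised the problem of replacing $S^2$ by $S$.

Three classes of guarantees are available for such systems. Uniform guarantees cover all sparse channels at once. Following [2] and [3], Krahmer, Mendelson, and Rauhut [4] obtained the RIP from order $S\log^2S\log^2N$ samples at fixed locations. The Gaussian order $S\log(N/S)$ was reached in [5], for random sampling times and $S\lesssim\sqrt{N/\log N}$.

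The second class fixes the delays in advance. Rauhut [6] used order $S\log^3N$ samples for a prescribed support with random signs. Order $S\log N$ suffices for a prescribed signal [7], as in the RIPless theory [8]. At a fixed DAC/ADC ratio, these bounds allow only $S=O(M/\log M)$.

The third class draws the delays uniformly at random. Here Chen et al. recently obtained linear sparsity [9] and the exact Gaussian phase transition [10], the latter also for random unitary convolutions. Physical delays, however, tend to cluster and are confined to the cyclic prefix. Structured delays are also a real mathematical obstacle, as Section III-A shows.

This paper proves the Gaussian rate for every prescribed delay set, including at linear sparsity. We assume independent uniform tap phases, as in Rayleigh fading with uncorrelated scattering, and allow arbitrary amplitudes. For both pilot types of [1], and asymptotically as $M\to\infty$ with $\ln N=M^{o(1)}$, it suffices that

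$$M\ge(1+\varepsilon)S\ln L+C_\varepsilon S,\qquad L=N/M.$$

For large fixed $L$, $\ell_1$ minimization fails below $(1-\varepsilon)S\ln L$. A complex Gaussian matrix has the same first-order threshold $S\ln(N/S)\sim S\ln L$ (see [10, (5)]). The main new tool is a dimension-free bound on the negative moments of the Gram matrix of the active taps, which takes the place of a condition number bound.

Section II describes the model, and Section III analyzes the sensing matrix. Section IV gives the recovery guarantee (Theorem 2) and its converse (Theorem 3). Section V concludes.

## II. OFDM System Model

Let $N=LM$ with an integer $L\ge2$, and let $F$ be the unitary $N$-point DFT. The pilot $\mathbf X\in\mathbb C^N$ has independent entries of one of two types:

- (i) standard complex Gaussian;
- (ii) uniform on the unit circle.

The ADC keeps the samples in $\Omega=\{0,L,\dots,N-L\}$. After removal of the cyclic prefix, the receiver holds

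$$y=\sqrt L\,P_\Omega F^{-1}\mathrm{diag}(\mathbf X)Fh+\text{noise}.$$

For $0\le k<M$, collect the subcarriers that alias into bin $k$ by setting $V_kv=((Fv)_{k+lM})_{l=0}^{L-1}$ and $g_k=(\overline{\mathbf X}_{k+lM})_{l=0}^{L-1}$. The unitary $M$-point DFT turns $y$ into $\mathbf Y=Ah+\xi$, where

$$(Av)_k=g_k^*V_kv. \tag{1}$$

The rows of $A$ are independent. The blocks $V_k$ stack to a unitary matrix, and $\|V_ke_i\|_2^2=1/M$ for every coordinate vector $e_i$. We put

$$D:=A^*A-I=\sum_kV_k^*(g_kg_k^*-I)V_k.$$

The delay set $T$ is deterministic, with $|T|=S\ge1$. The phase vector $\sigma$ vanishes off $T$. Its entries on $T$ are independent, uniform on the unit circle, and independent of $\mathbf X$. The channel satisfies $h_i=|h_i|\sigma_i$ for $i\in T$.

We write $v_T=P_Tv$ for coordinate projection and $A_T$ for the columns of $A$ in $T$. Constants $c,C$ are absolute unless indicated otherwise. "W.h.p." means with probability tending to one.

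## III. Compressive Sensing with Random-Phase Pilots

### A. Motivation

The following example shows why linear sparsity is delicate on a prescribed support.

**Proposition 1.** Fix $L\ge2$ and an integer $n\ge1$. Let $M=nS$, $d=nL$, and $T=\{1+jd:0\le j<S\}$. As $S\to\infty$, the following hold w.h.p.

(a) For pilots of type (i) or (ii), the least singular value of $A_T$ is at most $\sqrt L\,S^{-1/(3d)}$.

(b) For i.i.d. pilots from a fixed finite constellation, $A_T$ has a null vector. A channel with support $T$ then fails to minimize the $\ell_1$ norm given its noiseless samples.

*Proof:* For $0\le b<S$, let $v$ be the unit vector on $T$ with $v_{1+jd}=S^{-1/2}e^{2\pi\mathrm ibj/S}$. Then $(Fv)_f=d^{-1/2}e^{-2\pi\mathrm if/N}$ on the $d$ subcarriers $f\equiv b\pmod S$, and $Fv$ vanishes elsewhere. The entries of each $V_kv$ sum to zero. Hence, if those $d$ pilots lie within $\delta$ of a common value, then $\|Av\|_2\le\sqrt L\,\delta$.

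These $S$ events are independent. In (a), each has probability at least $(c\delta)^{2d}$, and we take $\delta=S^{-1/(3d)}$. In (b), each has a fixed positive probability with $\delta=0$. Since $\sigma^*v\ne0$ almost surely, adding a suitable small multiple of the null vector lowers $\|h\|_1$. ∎

Thus $A_T$ can be badly conditioned however small the fixed ratio $S/M$ is. A proof of recovery must also use the continuity of the pilot law.

### B. Background

Below, $g$ is any vector with independent entries of type (i) or (ii).

**Fact 1.** For every matrix $B$ and integer $n\ge1$, we have $\mathbb E\|Bg\|_2^{2n}\le n!\,\|B\|_F^{2n}$, with equality for $n=1$. Consequently,

$$\mathbb P(\|Bg\|_2>t)\le(1-\alpha)^{-1}e^{-\alpha t^2/\|B\|_F^2},\qquad 0<\alpha<1.$$

For one row this follows by expanding the moment, and in general by convexity.

**Fact 2** ([11]). A real $\kappa$-Lipschitz function $f$ satisfies $\mathbb P(|f(g)-\mathbb Ef(g)|>t)\le2e^{-ct^2/\kappa^2}$. Type (ii) is included because a uniform phase is a Lipschitz image of a Gaussian variable.

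**Fact 3** (Adamczak [12, Thm. 4]). Let $Z_1,\dots,Z_M$, $M\ge2$, be independent centered vectors in a finite-dimensional normed space. Suppose that $\sum_k\mathbb E|x^*Z_k|^2\le\nu^2$ for all $x$ in the dual unit ball, and that each $\|Z_k\|$ has subexponential ($\psi_1$) norm at most $b$. Then $Z=\|\sum_kZ_k\|$ satisfies, for $0<\alpha<1$,

$$\mathbb P\big(Z\ge(1+\alpha)\mathbb EZ+t\big)\le e^{-t^2/(4\nu^2)}+3e^{-c_\alpha t/(b\ln M)}.$$

**Fact 4** (the higher-rank form of the Marcus–Spielman–Srivastava theorem [13], due to M. Cohen and to Brändén [14]). If positive semidefinite matrices of trace at most $\kappa$ sum to $I$, they can be split into two groups whose sums each have norm at most $\frac12(1+\sqrt{2\kappa})^2$.

Continuity of the pilot law enters only through the next lemma.

**Lemma 1.** For every nonzero $B\succeq0$, we have $\mathbb E(g^*Bg)^{-1/8}\le C(\operatorname{tr}B)^{-1/8}$.

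*Proof:* By diagonalizing $B$ and using convexity, it suffices to show that $\mathbb P(|g^*x|\le t)\le C\sqrt t$ for unit $x$. This is immediate for type (i). For type (ii), let $\mu=\|x\|_\infty$. Conditioning on all terms but the largest gives the bound $t/\mu$. The Berry–Esseen theorem for the real part gives $C(t+\mu)$. Take the smaller bound. ∎

### C. Two Inequalities for the Sensing Matrix

Fix $\varepsilon\in(0,1)$ and set

$$K=(1+\varepsilon)\ln L+C_\varepsilon,\qquad s=M/K,\qquad\theta=\varepsilon/10.$$

Throughout this subsection we assume

$$S\le s,\qquad M\to\infty,\qquad\ln N=M^{o(1)}. \tag{2}$$

Then $L\le e^{(1-5\theta)K}$, $K=M^{o(1)}$, and $\|V_kP_T\|_F^2\le1/K$. By enlarging $C_\varepsilon$, we may assume that $K$ exceeds any constant depending only on $\varepsilon$. Define

$$\|v\|_*=\max\{\|v_{T^c}\|_1/\sqrt s,\ \|Av\|_2\}.$$

The proof runs as follows. We first show that $A_T$ has few small singular values. We deduce that the possible error vectors, although they can be long, have few long directions. This lets us absorb the residual of an approximate dual certificate, because that residual is small and subgaussian.

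#### 1) Negative Moments of the Gram Matrix

**Lemma 2.** For each integer $p\ge2$ there are $\kappa_p,C_p>0$ with the following property. Let $U_k\in\mathbb C^{L\times S}$ be finitely many deterministic matrices with

$$\tfrac14I\preceq\sum_kU_k^*U_k\preceq I,\qquad\|U_k\|_F^2\le\kappa_p.$$

Let $a_k=U_k^*g_k$ and $H=\sum_ka_ka_k^*$. Then $\mathbb E\operatorname{tr}H^{-p}\le C_pS$.

*Proof:* Write $\kappa=\kappa_p$, to be chosen at the end. Constants in this proof depend only on $p$. Discard any $U_k$ equal to zero. Fix $\delta>0$ and $\beta=1/16$. For weights $w_k\in(0,1]$, put

$$G=\Big(\delta I+\sum_kw_ka_ka_k^*\Big)^{-1}.$$

Given the vectors $g_k$, draw the weights from the density proportional to $\det G\,\prod_kw_k^{\beta-1}$. Since $G\succeq(\delta I+H)^{-1}$, it suffices to bound $\mathbb E\operatorname{tr}G^p$ uniformly in $\delta$. All expectations below are finite because $G\preceq I/\delta$.

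Fix $k$ and suppress it from $U_k,g_k,a_k,w_k$. Let $R$ be $G$ with $w$ set to zero, and define

$$q=a^*Ra,\qquad m_j=\operatorname{tr}(UR^jU^*),\qquad J_k=\frac{a^*R^{p+1}a}{1+q}.$$

*Step 1: a rank-one expansion.* We have $G=R^{1/2}\Pi R^{1/2}$, where

$$\Pi=I-\ell xx^*,\qquad x=R^{1/2}a/\sqrt q,\qquad\ell=wq/(1+wq).$$

For a vector $e$ and $u=R^{1/2}e$, this gives $e^*G^{n+1}e=u^*\Pi(R\Pi)^nu$. Expand the $n+1$ factors $\Pi$. Every term except $u^*R^nu$ contains a factor $\ell$. Bound these terms by Cauchy–Schwarz and by $z^*R^jz\le(z^*R^nz)^{j/n}$, valid for unit $z$ and $j\le n$. The result is

$$|e^*G^{n+1}e-e^*R^{n+1}e|\le2^{n+1}\ell\max\Big\{e^*R^{n+1}e,\ \frac{(e^*Re)(a^*R^{n+1}a)}{q}\Big\}. \tag{3}$$

For $t\ge0$ we have $m_1t^p\le\kappa t^{p+1}+\kappa^{1-p}m_1^pt$. Hölder's inequality gives $m_1^p\le m_0^{p-1}m_p\le\kappa^{p-1}m_p$. Hence $m_1a^*R^pa\le\kappa a^*R^{p+1}a+m_pq$. Apply (3) with $n=p-1$, sum over the columns $e$ of $U^*$, and use $\ell/q\le1/(1+q)$:

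$$\operatorname{tr}(UG^pU^*)\le C(m_p+\kappa J_k). \tag{4}$$

*Step 2: averaging over one weight.* Since $\det G=\det R/(1+wq)$, the conditional density of $w$ given everything else is proportional to $w^{\beta-1}/(1+wq)$. Its normalizer is

$$\omega(q)=\int_0^1\frac{w^{\beta-1}\,dw}{1+wq}\asymp(1+q)^{-\beta}.$$

Thus $w(1+q)\in[2^{-p-3},2^{-p-2}]$ with conditional probability at least $c$. On this event, (3) with $e=a$ and $n=p$ gives $wa^*G^{p+1}a\ge2^{-p-4}J_k$. Because $\sum_kw_ka_k^*G^{p+1}a_k\le\operatorname{tr}G^p$, we obtain

$$\sum_k\mathbb EJ_k\le C\,\mathbb E\operatorname{tr}G^p. \tag{5}$$

*Step 3: decoupling one row from the other weights.* Condition on $g_j$ for $j\ne k$, and let $w'$ denote the other weights. Let $\pi$ be the probability law on $w'$ with density proportional to

$$(1+m_1)^{-\beta}\det R\prod_{j\ne k}w_j^{\beta-1}.$$

It does not depend on $g$. Set

$$\phi=\omega(q)(1+m_1)^\beta\asymp\Big(\frac{1+m_1}{1+q}\Big)^\beta,\qquad\Phi(g)=\int\phi\,d\pi.$$

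The pair $(g,w')$ has density $\phi/\Phi$ with respect to the product of the original law of $g$ and $\pi$.

Let $\mathbb E_g$ denote integration against that original law with $w'$ fixed, so that $\mathbb E_gq=m_1$. Lemma 1 gives $\mathbb E_g\phi^2\le C$, and Jensen's inequality gives $\mathbb E_g\phi^{-2}\le C$. Fubini, Jensen, and Cauchy–Schwarz then give, in turn,

$$\mathbb E_g\Phi\le C,\qquad\mathbb E_g\Phi^{-2}\le C,\qquad\mathbb E_g(\phi/\Phi)\le C.$$

By Fact 1 and the Paley–Zygmund inequality, $a^*R^{p+1}a\ge m_{p+1}/2$ with probability at least $1/8$ under the original law. Each of the events $1+q>32(1+m_1)$ and $\Phi>32C$ has probability at most $1/32$. Therefore $\mathbb E_g(J_k\phi/\Phi)\ge c\,m_{p+1}/(1+m_1)$. Dividing by $\mathbb E_g(\phi/\Phi)$ gives

$$\mathbb E[J_k\mid w',(g_j)_{j\ne k}]\ge c\,\frac{m_{p+1}}{1+m_1}. \tag{6}$$

*Step 4: closing the estimate.* If $m_1\ge1$, use $m_1m_p\le m_0m_{p+1}\le\kappa m_{p+1}$. If $m_1<1$, use $t^p\le\kappa t^{p+1}+\kappa^{-p}$. In both cases,

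$$m_p\le2\kappa\frac{m_{p+1}}{1+m_1}+\kappa^{-p}m_0.$$

The numbers $m_0$ sum to at most $S$ over $k$. Combining this with (4)–(6), we get

$$\mathbb E\operatorname{tr}G^p\le4\sum_k\mathbb E\operatorname{tr}(U_kG^pU_k^*)\le C\kappa\,\mathbb E\operatorname{tr}G^p+C\kappa^{-p}S.$$

Take $\kappa=1/(2C)$ and let $\delta\downarrow0$. ∎

#### 2) Properties of a Typical Pilot

Apply Fact 4 to the matrices $P_TV_k^*V_kP_T$ on $\mathbb C^T$. For $K\ge40$, it splits the bins into deterministic sets $\Lambda_0,\Lambda_1$ whose sums both lie between $\frac14I$ and $\frac34I$. Let $A_j$ consist of the rows in $\Lambda_j$, and let $H_j$ be the Gram matrix of its columns in $T$.

**Lemma 3.** W.h.p., for $j=0,1$ and all $i$,

$$\operatorname{tr}H_j^{-10}\le M,\qquad\|P_TDe_i\|_2^2\le\frac{1+\theta}{K},\qquad\|De_i\|_K\le CKM^{1/K-1/2}. \tag{7}$$

Here $\|\cdot\|_K$ is the $\ell_K$ norm.

*Proof:* Let $f(t)=\min\{t^{-10},M^{1/3}\}$. By Lemma 2, $\mathbb E\operatorname{tr}f(H_j)\le CS\le M/4$. By interlacing, replacing one row changes $\operatorname{tr}f(H_j)$ by at most $M^{1/3}$, so its variance is at most $M^{5/3}$. Also,

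$$\mathbb E\operatorname{tr}\big(H_j^{-10}-f(H_j)\big)\le M^{-1/3}\,\mathbb E\operatorname{tr}H_j^{-20}=O(M^{2/3}).$$

The first bound follows from the Chebyshev and Markov inequalities.

For the other two, write $De_i=\sum_kZ_k$ with $Z_k=V_k^*(g_kg_k^*-I)V_ke_i$. Direct expansion gives $\mathbb E|x^*(gg^*-I)x'|^2\le\|x\|_2^2\|x'\|_2^2$. Thus Fact 3 applies with $\nu^2=1/M$ in both norms, and $\mathbb E\|P_TDe_i\|_2^2\le1/K$.

Each entry of $Z_k$ has $\psi_1$ norm at most $C/M$. Bernstein's inequality and $L^{1/K}\le e$ give $\mathbb E\|De_i\|_K\le CKM^{1/K-1/2}$. By Minkowski's inequality, we may take $b=C/\sqrt{KM}$ for the first norm and $b=CKM^{1/K-1}$ for the second.

Use $\alpha=\theta/5$, with $t=\theta/(5\sqrt K)$ and $t=KM^{1/K-1/2}$ respectively. For each $i$, the total failure probability is at most

$$e^{-c\theta^2M/K}+e^{-cK^2M^{2/K}}+6e^{-c_\theta\sqrt M/\ln M}.$$

This is $o(1/N)$, by (2) and $KM^{1/K}\ge K+\ln M\ge\ln N$. ∎

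#### 3) From Negative Moments to Chaining

For $j=0,1$, define

$$\mathcal U_j=\Big\{u:\ \|u_{T^c}\|_1\le\sqrt s,\ \ \|A_ju\|_2\le1,\ \ \sum_k\|V_ku\|_2\le50\sqrt M\Big\}.$$

Call a fixed set $\mathcal U\ni0$ *thin* if its diameter is at most $CKM^{2/5}$ and

$$\mathbb E\sup_{u\in\mathcal U}|r^*u|\le\sqrt M/K+CK^{13}\,\mathbb E\|r\|_2 \tag{8}$$

whenever $r$ is an odd 1-Lipschitz function of a vector with independent entries of type (i) or (ii).

**Lemma 4.** If the pilot satisfies (7), then $\mathcal U_0$ and $\mathcal U_1$ are thin.

*Proof:* For an integer $1\le m\le M$, write $t=M/m$.

*Step 1: covering the part outside $T$.* Consider the norm

$$[z]=M^{1/4}\Big(\sum_k\|V_kz\|_2^4\Big)^{1/4}+K^{-3/2}M^{1/2-1/K}\|Dz\|_K.$$

Take any $m$ vectors from $\{\pm e_i,\pm\mathrm ie_i\}$ and add them with random signs. By Khintchine's inequality and (7), the sum has expected norm at most $C\sqrt m$.

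The $\ell_1$ ball of radius $\sqrt M$ lies in $\sqrt{2M}$ times the convex hull of these $4N$ vectors. By Maurey's empirical method [15], each of its points is within $C\sqrt t$ of an average of $m$ vertices. The ball therefore has a partition into at most $(5eN/m)^m$ sets of $[\cdot]$-diameter at most $C\sqrt t$.

*Step 2: two points in the same set.* Let $v$ be a difference of two points of $\mathcal U_j$, and suppose that $z=v_{T^c}$ satisfies $[z]\le C\sqrt t$. Hölder's inequality gives

$$\|z\|_2^2=z^*v\le\Big(\sum_k\|V_kz\|_2^4\Big)^{1/4}\Big(\sum_k\|V_kv\|_2\Big)^{1/2}\|v\|_2^{1/2}\le C\sqrt t\,\|v\|_2^{1/2},$$

$$|z^*Dz|\le\|Dz\|_K\|z\|_1^{1-2/K}\|z\|_2^{2/K}\le CK^{3/2}\sqrt t\,(1+\|v\|_2)^{1/2}.$$

Their sum bounds $\|Az\|_2^2$.

Let $W_m\subset\mathbb C^T$ be spanned by the eigenvectors of $H_j$ with eigenvalue below $t^{-1/10}$. By (7), $\dim W_m<m$. Since $\|A_jv_T\|_2\le2+\|Az\|_2$,

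$$\begin{aligned}\|v\|_2&\le\|P_{W_m}v\|_2+\|z\|_2+t^{1/20}(2+\|Az\|_2)\\&\le\|P_{W_m}v\|_2+CK^{3/4}t^{3/10}(1+\|v\|_2)^{1/4}.\end{aligned}$$

Put $\rho_m=C'Kt^{2/5}$ with $C'$ large. It follows that

$$\|P_{W_m}v\|_2\le\rho_m/2\quad\Longrightarrow\quad\|v\|_2\le\rho_m. \tag{9}$$

For $m=1$, every difference satisfies $[z]\le C\sqrt t$, and $W_1=\{0\}$. Hence $\operatorname{diam}\mathcal U_j\le\rho_1$.

*Step 3: chaining.* For $m=1,2,4,\dots$, we construct nested partitions of $\mathcal U_j$ into cells of diameter at most $\rho_m$, starting from the trivial partition. Each cell of the previous level has diameter at most $2\rho_m$. Cut it by the partition of Step 1, applied to $u_{T^c}$. Then cut its projection on $W_m$ into at most $C^m$ sets of diameter $\rho_m/2$. By (9), the new cells have the required diameter. Summing over the levels up to $m$, the logarithm of their number is at most $CmK\ln(et)$.

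Choose a point in each cell, with $0$ at the first level. By oddness and Fact 2, $r^*x$ is centered and $C\|x\|_2$-subgaussian. The expected largest increment between levels $m/2$ and $m$ is therefore at most

$$C\rho_m\sqrt{mK\ln(et)}=CK^{3/2}\sqrt M\,t^{-1/10}\sqrt{\ln(et)}.$$

Stop at the last level with $t\ge K^{30}$. These increments sum to at most $\sqrt M/K$. The final cells have diameter at most $CK^{13}$, so Cauchy–Schwarz gives the second term of (8). ∎

We apply (8) to residuals $r=x-\mathrm{Proj}_Q(x)$, where $Q$ is closed, convex, and symmetric. Such a residual is an odd 1-Lipschitz function of $x$. Let

$$Q(\alpha,\alpha')=\{\zeta+\zeta':\ \zeta_T=0,\ \|\zeta\|_\infty\le\alpha,\ \max_k\|V_k\zeta'\|_2\le\alpha'\}.$$

Every $x$ in this set satisfies

$$|x^*v|\le\alpha\|v_{T^c}\|_1+\alpha'\sum_k\|V_kv\|_2. \tag{10}$$

For arbitrary $x$, clipping $x_{T^c}$ in time and $x_T$ in frequency gives

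$$\operatorname{dist}(x,Q(\alpha,\alpha'))^2\le2\sum_{i\notin T}(|x_i|-\alpha)_+^2+2\sum_k(\|V_kx_T\|_2-\alpha')_+^2. \tag{11}$$

#### 4) A Bound Across the Subcarriers

**Lemma 5.** W.h.p., $\sum_k\|V_kv\|_2\le50\sqrt M\,\|v\|_*$ for all $v\in\mathbb C^N$.

*Proof:* The set $\mathcal U_j$ depends only on the rows in $\Lambda_j$, and it is thin w.h.p. Condition on a realization of these rows for which it is thin. Using the remaining rows, define

$$\gamma=\sum_{k\notin\Lambda_j}V_k^*g_k,\qquad\Delta_j=\sup_{u\in\mathcal U_j}\sum_{k\notin\Lambda_j}\big(\mathbb E|\mathrm{Re}\,g_k^*V_ku|-|\mathrm{Re}\,g_k^*V_ku|\big).$$

Symmetrization and the contraction principle [16] give $\mathbb E\Delta_j\le2\,\mathbb E\sup_{\mathcal U_j}|\gamma^*u|$.

By Fact 1, $\mathbb P(|\gamma_i|>t)\le2e^{-t^2/2}$ and $\mathbb P(\|V_k\gamma_T\|_2>t)\le2e^{-Kt^2/2}$. For $Q=Q(2\sqrt K,K^{-1/4})$, inequality (11) gives

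$$\mathbb E\operatorname{dist}(\gamma,Q)^2\le C\big(Ne^{-2K}+Me^{-\sqrt K/2}\big)\le K^{-30}M.$$

Apply (10) to the projection of $\gamma$ on $Q$ and (8) to its residual:

$$\mathbb E\sup_{\mathcal U_j}|\gamma^*u|\le(2+50K^{-1/4}+2K^{-1})\sqrt M\le4\sqrt M.$$

The Lipschitz constant of $\Delta_j$ is at most $\operatorname{diam}\mathcal U_j=o(\sqrt M)$. Hence $\Delta_0,\Delta_1\le9\sqrt M$ w.h.p.

Suppose that some $v$ violates the lemma. Scale it so that $\sum_k\|V_kv\|_2=50\sqrt M$. Then $\|v\|_*<1$, so $v\in\mathcal U_0\cap\mathcal U_1$. Rotation invariance, Hölder's inequality, and Fact 1 give $\mathbb E|\mathrm{Re}\,g^*x|\ge(\sqrt2/\pi)\|x\|_2\ge0.45\|x\|_2$. Therefore

$$22.5\sqrt M\le\|Av\|_1+\Delta_0+\Delta_1\le19\sqrt M,$$

a contradiction. ∎

#### 5) An Approximate Certificate

Let

$$Q_A=Q(1-\theta,K^{-3/4})+\{A^*\lambda:\ \|\lambda\|_2\le2\sqrt s,\ \|\lambda\|_\infty\le M^{1/4}\}.$$

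**Lemma 6.** W.h.p. over the pilot, $\mathbb E_\sigma\operatorname{dist}(\sigma,Q_A)\le2K^{-15}\sqrt M$.

*Proof:* Write $\sigma=A^*\lambda-D\sigma$ with $\lambda=A\sigma$. Fact 1 gives $\mathbb E\|\lambda\|_2^2=S$ and $\mathbb E|\lambda_k|^8\le C$. Thus $\lambda$ meets both constraints with probability at least $3/4-o(1)$. We now apply (11) to $D\sigma$.

If (7) holds, Fact 1 gives $\mathbb P_\sigma(|(D\sigma)_i|>t)\le(2/\theta)e^{-Kt^2/(1+\theta)^2}$. Hence

$$\mathbb E_\sigma\sum_{i\notin T}\big(|(D\sigma)_i|-(1-\theta)\big)_+^2\le C_\theta Ne^{-(1-4\theta)K}\le C_\theta Me^{-\theta K}.$$

For the part on $T$, write

$$V_kP_TD\sigma=\sum_{k'}B_{k'}(g_{k'}g_{k'}^*-I)V_{k'}\sigma,\qquad B_{k'}=V_kP_TV_{k'}^*.$$

Given $\sigma$, the summands are independent and centered. By Fact 1, their $L^n$ norms, taken over both the pilot and $\sigma$, are at most $C_n\|B_{k'}\|_F/\sqrt K$. Also, $\sum_{k'}\|B_{k'}\|_F^2\le1/K$. Symmetrization, Khintchine's inequality, and Minkowski's inequality bound the $L^n$ norm of the sum by $C_n/K$. Taking $n=128$ gives

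$$\mathbb E\sum_k\big(\|V_kP_TD\sigma\|_2-K^{-3/4}\big)_+^2\le CK^{-32}M.$$

By Markov's inequality, $\operatorname{dist}(\sigma,Q_A)\le K^{-15}\sqrt M$ with probability greater than $1/2$. This distance is 1-Lipschitz in $\sigma$. It is $M^{1/4}$-Lipschitz in the pilot, because of the bound on $\|\lambda\|_\infty$. By Fact 2, its mean is at most $K^{-15}\sqrt M+CM^{1/4}$. A second application of Fact 2, to its conditional mean given the pilot, completes the proof. ∎

Fix a pilot satisfying Lemmas 3, 5, and 6, and let $r=\sigma-\mathrm{Proj}_{Q_A}(\sigma)$. By (8), $\mathbb E_\sigma\sup_{\mathcal U_0}|r^*u|\le2\sqrt M/K$. This supremum is $CKM^{2/5}$-Lipschitz in $\sigma$, so it is at most $3\sqrt M/K$ w.h.p.

By Lemma 5, every nonzero $v$ satisfies $v/\|v\|_*\in\mathcal U_0$. Together with (10), this gives

$$|\sigma^*v|\le2\sqrt s\,\|Av\|_2+(1-\theta)\|v_{T^c}\|_1+(50K^{-3/4}+3K^{-1})\sqrt M\,\|v\|_*.$$

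Since $M=Ks$, the last term is at most $(\theta/2)\sqrt s\,\|v\|_*$. We have proved the following.

**Theorem 1.** Under (2), for either pilot type, the following hold w.h.p. for all $v\in\mathbb C^N$:

$$|\sigma^*v|\le(1-\theta/2)\|v_{T^c}\|_1+3\sqrt s\,\|Av\|_2, \tag{12}$$

$$N^{-1/2}\|Fv\|_1\le50\,\|v\|_*. \tag{13}$$

Here (13) is Lemma 5 combined with $\|V_kv\|_1\le\sqrt L\,\|V_kv\|_2$.

### D. Relationship to Existing Work

The closest result is that of Chen et al. [10]. For uniformly random supports it is more precise than ours, since it gives the exact Gaussian curve at every sampling ratio. They also use a least-norm certificate residual, its nonexpansiveness, and column norm bounds to pass from approximate to exact recovery. To show that null vectors have substantial mass outside the support, they randomly thin the support. That step is unavailable for prescribed delays, and Lemmas 2, 4, and 5 replace it.

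Reweighting rows to limit their leverage appears in [17]. Step 3 of Lemma 2 is in the spirit of the fractional-moment decoupling of Aizenman and Molchanov [18]. The determinant-weighted law lets us use both ideas together. The trial certificate $A^*A\sigma$ is the first step of the golfing scheme of Gross, as used in [8].

## IV. OFDM Channel Estimator

### A. Problem Formulation and Error Bound

Given $\|\xi\|_2\le\eta$, let $\hat h$ be any solution of

$$\min_{z\in\mathbb C^N}\|z\|_1\quad\text{s.t.}\quad\|Az-\mathbf Y\|_2\le\eta. \tag{14}$$

We allow $h$ to have an arbitrary tail outside $T$. The error $v=\hat h-h$ satisfies $\|Av\|_2\le2\eta$. From $\|\hat h\|_1\le\|h\|_1$ and convexity,

$$\|v_{T^c}\|_1\le|\sigma^*v|+2\|h_{T^c}\|_1.$$

Inequality (12) then gives $\|v_{T^c}\|_1\le(12\sqrt s\,\eta+4\|h_{T^c}\|_1)/\theta$. Substituting this in (13) and using $s\ge S$ proves the main result.

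**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Consider any sequence of systems and deterministic delay sets with $M\to\infty$, $\ln N=M^{o(1)}$, and

$$M\ge(1+\varepsilon)S\ln(N/M)+C_\varepsilon S.$$

Let the pilots be of type (i) or (ii), and let the phases $\sigma$ be as in Section II. Then, with probability tending to one,

$$\frac1{\sqrt N}\|F(\hat h-h)\|_1\le\frac C\varepsilon\Big(\eta+\frac{\|h_{T^c}\|_1}{\sqrt S}\Big) \tag{15}$$

holds simultaneously for all $h$ with phases $\sigma$ on $T$, all $\eta\ge0$, and all $\|\xi\|_2\le\eta$. In particular, a channel supported on $T$ is recovered exactly when $\eta=0$.

The left side of (15) is the mean absolute error of the frequency response $\sqrt NFh$ across subcarriers. Its root-mean-square counterpart is $\|\hat h-h\|_2$. By Proposition 1(a), no estimator can bound the latter by a constant times $\eta$ for all noise vectors and all channels on the comb support.

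Because the sequence of delay sets is arbitrary, the failure probability tends to zero uniformly in $T$. Fubini's theorem then gives a statement for a fixed pilot. Under any distribution of at most $S$ delays, independent of the pilot and phases, most pilots recover most channels.

### B. Lower Bound

**Theorem 3.** For every $\varepsilon\in(0,1)$ there is $L_\varepsilon$ with the following property. Fix $L\ge L_\varepsilon$, let $M\to\infty$, and take any delay sets with $M\le(1-\varepsilon)S\ln L$. For either pilot type, w.h.p. no channel with support $T$ and phases $\sigma$ solves (14) from its own noiseless samples with $\eta=0$.

*Proof:* In this proof, set $K=(1-\varepsilon)\ln L$. For type (i), rescale each $g_k$ to length $\sqrt L$, which leaves the noiseless program unchanged. Fact 1 holds for each resulting spherical vector, and Fact 2 holds for their product [11]. For both types we now have $AA^*=LI$.

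*Step 1: a necessary certificate.* If the channel is a minimizer, there is $\lambda$ with $(A^*\lambda)_T=\sigma$ and $\|A^*\lambda\|_\infty\le1$. This property passes to subsets of $T$, so assume that $S=\lceil M/K\rceil$. It implies $\|\lambda\|_2^2\le M$ and $\lambda^*A\sigma=S$.

W.h.p.,

$$\|A\sigma\|_2^2=(1+o(1))S,\qquad\|A\sigma\|_4^4\le5S^2/M. \tag{16}$$

Indeed, given $\sigma$, both quantities are independent sums whose conditional variances have expectation $O(M)$. Their conditional means are $S$ and at most $2\sum_k\|V_k\sigma\|_2^4$, respectively. Finally, $(\sum_k\|V_k\sigma\|_2^4)^{1/4}$ is 1-Lipschitz with mean at most $(2S^2/M)^{1/4}$.

*Step 2: discretization.* Round the real and imaginary parts of $\lambda$ toward zero to multiples of $1/L$. The result $\lambda'$ has at most $(CL)^{2M}$ possible values, and

$$f(\lambda'):=\big\|(|A^*\lambda'|-1)_+\big\|_2\le\sqrt{2M/L}\le\sqrt M.$$

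Let $\lambda''$ keep the entries of $\lambda'$ of modulus at most $K^2$. Then $\|\lambda'-\lambda''\|_{4/3}\le M^{3/4}/K$. By (16), rounding and truncation change $\lambda^*A\sigma$ by at most $CS(\sqrt K/L+K^{-1/2})$. For large $L$, Cauchy–Schwarz therefore gives

$$\|\lambda''\|_2^2\ge(1-\varepsilon/4)S. \tag{17}$$

*Step 3: a union bound.* Fix a possible $\lambda'$ satisfying (17), and condition on the rows where $|\lambda'_k|>K^2$. Each $(A^*\lambda'')_i$ is a sum of independent circularly symmetric terms bounded by $K^2\sqrt{L/M}$. Its variance is at least $(1-\varepsilon/4)/K$. By the central limit theorem, uniformly in $i$ and $\lambda'$ for large $M$,

$$\mathbb P\big(|(A^*\lambda'')_i|>1+1/K\big)\ge cL^{-1+3\varepsilon/4}.$$

Adding a constant to a symmetric variable cannot lower the mean of an even convex function. Hence, conditionally,

$$\mathbb Ef(\lambda')^2\ge cNK^{-2}L^{-1+3\varepsilon/4}\ge ML^{\varepsilon/2}.$$

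The function $f(\lambda')$ is $K^2$-Lipschitz in the remaining rows, so

$$\mathbb P\big(f(\lambda')\le\sqrt M\big)\le2\exp(-cML^{\varepsilon/2}/K^4).$$

For large fixed $L$, this bound multiplied by $(CL)^{2M}$ tends to zero. ∎

## V. Conclusions

For channels with independent uniform tap phases, a slow ADC attains the Gaussian $\ell_1$ sample threshold on every prescribed delay set, to first order in $\ln L$. At any fixed speed ratio, it recovers a number of taps proportional to the number of samples. The continuous pilot laws proposed in [1] matter here, because independent pilots from a finite constellation fail on some delay sets.

The results are asymptotic, and the constant $C_\varepsilon$ produced by the proof is large. The model has on-grid delays and no guard band. We do not know whether the same sample order holds for deterministic tap phases, or whether one pilot can serve all delay sets when only the phases are random.
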